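# Solving Conflicts with Identical Battlefields Is EXP-Complete When the Aggregation Function Is Part of the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players divide indivisible resources among $n$ identical battlefields. The payoff is a function of the numbers of battlefields won and lost, given as a table of binary integers. We prove that deciding whether such a zero-sum game has positive value is EXP-complete, even if the function is strictly monotone and each player has $n/2$ resources. Hence, unconditionally, no polynomial time algorithm computes the value. The proof stores a computation in the multiset of a player's assignments and reads it from the roots of a rook polynomial. We also consider the majoritarian (chopstick auction) and more than opponent functions. For explicit unequal budgets of order $n^{3/2}$, every exact equilibrium of these games has $2^{\Omega(\sqrt n)}$ strategies in its support, even after symmetrization.

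## 1 Introduction

Parties that divide campaign money among districts, commanders who divide troops among fronts, and bidders who divide a budget among simultaneous auctions all take part in *conflicts with multiple battlefields* [14]. Each battlefield goes to the player who assigns more to it, and an *aggregation function* turns these outcomes into a payoff. If the outcomes are added up, the conflict is the Colonel Blotto game [6], which can be solved in time polynomial in the numbers of battlefields and resources [1, 4]. Many objectives are not additive. A party may care about a majority, and a bidder in a chopstick auction [16] needs more than half of the objects.

Kaźmierowski and Dziubiński [12] study the conflicts in which the battlefields are identical and the payoff is an arbitrary function of the numbers of battlefields won and lost. They reduce strategies to integer partitions by *symmetrization*. They compute each payoff of the symmetrized game in polynomial time from a *clash matrix*, and they search for an equilibrium with the double oracle algorithm. The symmetrized game still has superpolynomial size, and they note that the complexity of finding an equilibrium is unknown for their two main examples.

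One could hope for a polynomial time algorithm for the whole class. The battlefields carry no individual data, the game is described by $O(n^2)$ numbers, and the payoff depends on the strategies through only two counts.

We show that no such algorithm exists. When the aggregation function is given as a table, deciding whether the value is positive is EXP-complete (Theorem 1). This holds when both players have $n/2$ resources and the payoff strictly increases with every battlefield won and strictly decreases with every battlefield lost. So no polynomial time algorithm computes the value or lists an equilibrium. Unless EXP = PSPACE, optimal strategies cannot even be sampled by circuits of polynomial size.

Our second result concerns the two main examples of [12], the majoritarian and the more than opponent functions. For explicit unequal budgets of order $n^{3/2}$, every optimal strategy of the weaker player mixes $2^{\Omega(\sqrt n)}$ different partitions (Theorem 2). Thus no algorithm that lists an exact equilibrium solves these two games in polynomial time. This includes the double oracle algorithm with any oracle.

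Both results concern exact or high-precision solutions. The tables in Theorem 1 are built by the reduction. They do not treat the two players alike, and their entries have polynomially many bits. We make no claim about approximation within a constant fraction of the payoff range.

The main difficulty is that a reduction cannot give a role to any particular battlefield. It controls only the table, and we use the table in three ways.

- Penalties on certain outcomes punish a player whose resources are too concentrated.
- A linear term rewards concentration. Together with the penalties, it confines each player to a family of partitions indexed by a Boolean cube.
- On these partitions, suitable functions of the number of wins evaluate conjunctions of bits. We obtain them from a polynomial whose roots move when the bits change.

### 1.1 Related literature

The Colonel Blotto game is due to Borel [6], and its symmetrization to Hart [11]. Polynomial time algorithms for additive payoffs are given in [1, 4]. For threshold objectives, finding a best response to a given mixed strategy is NP-hard [2, 12]. Those reductions use mixed strategies that distinguish the battlefields, and they do not imply that the game is hard to solve.

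The closest earlier result is by Behnezhad et al. [3]. They prove EXP-completeness for *General Colonel Blotto*, in which the utility is a general function of the two allocations. It parallels the EXP-completeness of succinctly described zero-sum games [8, 9]. In those problems the payoff function can inspect the strategies, whereas ours sees only the numbers of wins and losses. Pollatos and Kontogiannis [15] and Bichler and Ghosh [5] prove PPAD-completeness for Blotto games that are general-sum or have more than two players. Their payoffs are additive across battlefields. Zhang and Sandholm [18] give exponential lower bounds for the double oracle algorithm in other classes of games.

We use the characterization of EXP by refereed games of Feige and Kilian [7], the sequence form of games with perfect recall [13, 17], and the factorization theorem for Ferrers boards of Goldman, Joichi and White [10]. The interpretation of symmetrized payoffs as rook placements comes from [12].

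Section 2 defines the model, and Section 3 gives the problem from which we reduce. Section 4 factorizes the clash matrix. Section 5 encodes bits in partitions, and Section 6 shows how to force the players to use the encoding. Section 7 proves the main theorem. Section 8 treats chopstick auctions, and Section 9 concludes.

## 2 Model

Players $\mathsf A$ and $\mathsf B$ have $D_{\mathsf A}$ and $D_{\mathsf B}$ resources and compete on $n$ battlefields. They simultaneously choose *allocations* $x,y\in\mathbb Z_{\ge0}^n$ with sums $D_{\mathsf A}$ and $D_{\mathsf B}$. The *outcome* is the pair
$$k_W=|\{i:x_i>y_i\}|,\qquad k_L=|\{i:x_i<y_i\}|.$$

**Definition 1 (Conflict with multiple battlefields [12]).** The conflict $(D_{\mathsf A},D_{\mathsf B},n,f)$ is the zero-sum game in which $\mathsf B$ pays $f(k_W,k_L)$ to $\mathsf A$. The function $f$ is *strictly monotone* if it is strictly increasing in $k_W$ and strictly decreasing in $k_L$.

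An input consists of $n,D_{\mathsf A},D_{\mathsf B}$ in unary and the integers $f(k_W,k_L)$, for $k_W+k_L\le n$, in binary. We write $\operatorname{val}$ for the value in mixed strategies, with the row player $\mathsf A$ maximizing. The bracket $[\varphi]$ equals $1$ if $\varphi$ holds and $0$ otherwise.

A *symmetric strategy* plays a fixed allocation in uniformly random order. We write $\mathbb E_{x,y}$ for the expectation when one of $x,y$ is permuted in this way.

For integers $t,i\ge0$, define
$$N_t(x)=|\{j:x_j\ge t\}|,\qquad n_t(x)=|\{j:x_j=t\}|,\qquad C_t(x)=\sum_j(x_j-t)^+=\sum_{s>t}N_s(x).$$
We call $t$ a *level*. Let $T_i(x)$ be the sum of the $i$ largest entries of $x$, or of all entries if $i>n$.

The sequence $(C_t(x))$ determines $x$ up to order. It is convex, because $C_{t-1}-2C_t+C_{t+1}=n_t$. We also have $T_i\le it+C_t$, with equality when $N_{t+1}\le i\le N_t$. This gives the standard duality
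$$T_i(x)=\min_{t\ge0}\,\bigl(it+C_t(x)\bigr),\qquad C_t(x)=\max_{i\ge0}\,\bigl(T_i(x)-it\bigr).\tag{1}$$

## 3 Key games

Our simulation will compare strings, but it will reproduce payoffs only up to a small relative error. We therefore need a hard problem that consists of string comparisons and tolerates such errors.

**Definition 2 (Key game).** A *key game* consists of nonempty sets $U,U'\subseteq\{0,1\}^b$, integers $\gamma_1,\dots,\gamma_{14}$, and *keys* $\kappa_e:U\to\{0,1\}^{b+1}$ and $\kappa'_e:U'\to\{0,1\}^{b+1}$ for $e=1,\dots,14$. The sets and keys are given by Boolean circuits. For real $\zeta$, define the matrix
$$G_\zeta(u,u')=\sum_{e=1}^{14}(\gamma_e+\zeta|\gamma_e|)\,[\kappa_e(u)=\kappa'_e(u')].$$

Feige and Kilian [7] proved the following. Every language in EXP has a probabilistic polynomial time referee who keeps her coins private and exchanges polynomially many messages with two players over private channels. The players are computationally unbounded and have perfect recall. On inputs in the language, the first player has a randomized strategy that guarantees acceptance with probability at least $2/3$. On other inputs, the second player has one that keeps this probability at most $1/3$.

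**Proposition 1.** *For every language in EXP, a polynomial time algorithm maps each input to a key game and numbers $\varepsilon,\delta\in(0,1)$ with the following properties. The numbers $1/\varepsilon$ and $1/\delta$ are integers, written in unary and binary, respectively. On yes-instances $\operatorname{val}G_{-\varepsilon}\ge0$, and on no-instances $\operatorname{val}G_{\varepsilon}\le-\delta$.*

*Proof.* By padding, assume that the referee uses $\ell\ge1$ coins and that in each of $\rho$ rounds she sends one bit to each player and receives one bit from each. A player's transcript is then a string of at most $2\rho$ bits in which questions and answers alternate. Let $\mathcal R$ be the set of triples $(\omega,s,t)$ with $|s|=|t|=2\rho$ such that the referee, given coins $\omega$ and the answers in $s$ and $t$, asks the questions in $s$ and $t$ and accepts.

Consider nonnegative variables $p_s$ and $v_t$ for $|s|,|t|\le2\rho$, and $q_{\omega,s,t}$ for $(\omega,s,t)\in\mathcal R$. With $a$ ranging over $\{0,1\}$, impose the constraints

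$$
\begin{aligned}
&\text{(a)}\quad p_{sa}\le p_s &&(|s|<2\rho\text{ even}),\\
&\text{(b)}\quad p_{s0}+p_{s1}\le p_s &&(|s|\text{ odd}),\\
&\text{(c)}\quad q_{\omega,s,t}\le p_s &&((\omega,s,t)\in\mathcal R),\\
&\text{(d)}\quad v_t\le\textstyle\sum_{\omega,s:(\omega,s,t)\in\mathcal R}q_{\omega,s,t} &&(|t|=2\rho),\\
&\text{(e)}\quad v_t\le v_{ta} &&(|t|\text{ odd}),\\
&\text{(f)}\quad v_t\le v_{t0}+v_{t1} &&(|t|<2\rho\text{ even}),\\
&\text{(g)}\quad 2^{\ell-1}p_\emptyset\le v_\emptyset.
\end{aligned}
$$

*Meaning of the constraints.* Given a strategy of the first player, let $p_s$ be the probability that it gives the answers in $s$ when asked the questions in $s$. The vectors obtained in this way are exactly the nonnegative vectors with $p_\emptyset=1$ and equality in (a) and (b). Against a deterministic opponent, the acceptance probability is $2^{-\ell}\sum p_s$, summed over the triples in $\mathcal R$ for which $t$ agrees with the opponent's strategy. By backward induction, the largest $v_\emptyset$ allowed by (c)–(f) is $2^\ell$ times the acceptance probability that the first player's strategy guarantees.

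Hence on yes-instances (a)–(f) have a solution with $p_\emptyset=1$ and $v_\emptyset\ge\frac23 2^\ell$. On no-instances every solution of (a)–(f) satisfies
$$v_\emptyset\le\tfrac13 2^\ell p_\emptyset.\tag{2}$$
Indeed, if $p_\emptyset=0$ then all variables vanish. Otherwise we can normalize $p_\emptyset$ to $1$ and raise the other $p_s$, in order of length, until (a) and (b) are equalities.

*The key game.* Let $U$ be the set of variables and $U'$ the set of constraints, named by strings of a common polynomial length $b$. There is one index $e$ for each side of each of the seven families. Put $\gamma_e=1$ for right sides and $\gamma_e=-1$ for left sides, except that the left side of (g) has $\gamma_e=-2^{\ell-1}$.

Each side is either a single variable computable from the constraint, or a sum of variables from each of which the constraint is computable. In the first case the keys name the variable, and in the second they name the constraint. An extra bit marks the arguments to which $e$ does not apply. Thus $\kappa_e(u)=\kappa'_e(u')$ exactly when $u'$ is in the given family and $u$ occurs on the given side of $u'$. A distribution on $U$, read as an assignment to the variables, earns
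$$(1+\zeta)\cdot\text{right side}-(1-\zeta)\cdot\text{left side}$$
against a constraint in $G_\zeta$.

Let $d=4\rho+2$. Give $p_s$ depth $|s|$, give each $q_{\omega,s,t}$ depth $2\rho+1$, and give $v_t$ depth $d-|t|$. In (a)–(f), the depth on the left exceeds the depth on the right by one. Put
$$\varepsilon=\frac1{20(d+1)},\qquad \mu=\frac{1+\varepsilon}{1-\varepsilon},\qquad M=2^b,\qquad \delta=\frac1{60(M+1)^{2d+1}}.$$
Then $\mu^{d+1}\le(1+3\varepsilon)^{d+1}<1.2$.

*Yes-instances.* Multiply every variable of the solution above by $\mu^{-\text{depth}}$. Every right side is now at least $\mu$ times the left side. For (g), this uses $\mu^{d+1}\le4/3$. Normalizing to a distribution gives $\operatorname{val}G_{-\varepsilon}\ge0$.

*No-instances.* Suppose that a distribution $\xi=(p,q,v)$ guarantees $-\delta$ in $G_\varepsilon$. Then $\text{left}\le\mu\cdot\text{right}+2\delta$ in every constraint. So $\xi'=\mu^{-\text{depth}}\xi$ satisfies (a)–(f) up to an additive error of $2\delta$.

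Set $\eta_0=0$ and $\eta_{j+1}=M\eta_j+2\delta$, so that $2\delta\le\eta_d\le2\delta(M+1)^d$. The vector $\xi''=(\xi'-\eta_{\text{depth}})^+$ satisfies (a)–(f) exactly. To see this, note that for a left side of depth $j+1$,
$$\text{left}(\xi'')\le(\text{left}(\xi')-\eta_{j+1})^+\le(\text{right}(\xi')-M\eta_j)^+\le\text{right}(\xi'').$$
The coordinate $p_\emptyset$ is the same in all three vectors. Applying (2) to $\xi''$ and the relaxed constraint (g) to $\xi$ gives
$$2^{\ell-1}p_\emptyset\le1.2\left(\tfrac13 2^\ell p_\emptyset+\eta_d\right)+2\delta,$$
so $p_\emptyset\le22\eta_d$.

Every other variable occurs on the left of one of (a)–(f), so all entries of $\xi''$ are at most $M^dp_\emptyset$. The entries of $\xi$ therefore sum to at most
$$1.2\,M(22M^d+1)\eta_d\le56\,\delta(M+1)^{2d+1}<1,$$
a contradiction. ∎

## 4 Factorization of the clash matrix

For allocations $x,y$, define the *peak* and the *valley* of level $t$ by
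$$P_t=N_t(x)-N_t(y),\qquad V_t=N_{t+1}(x)-N_t(y).$$
For $0\le k\le n$, let $F_k(z)=\prod_{h=k-n+1}^{k}(z-h)$. The next proposition restates the factorization theorem of [10], and we include its short proof.

**Proposition 2.** *For all allocations $x,y$,*
$$\mathbb E_{x,y}F_{k_W}(z)=\prod_{t\ge0}\ \prod_{h=V_t+1}^{P_t}(z-h).$$

*Proof.* Sort $x$ in nondecreasing order. The clash matrix has entries $\operatorname{sign}(x_i-y_j)$. Let $\beta_i$ be the number of ones in row $i$, and note that the sets of columns containing these ones are nested. Let $\mathrm{rk}_j$ count the placements of $j$ nonattacking rooks on the ones.

Append $k\ge n$ columns of ones and count the placements of $n$ rooks in two ways: by the number of rooks in the original matrix, and row by row. Writing $(k)_j$ for the falling factorial, we get the polynomial identity
$$\sum_j\mathrm{rk}_j\,(k)_{n-j}=\prod_{i=1}^n(k+\beta_i-i+1).$$
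Since $\mathbb E_{x,y}(k_W)_j=\mathrm{rk}_j/\binom nj$, Vandermonde's identity shows that the left side is $\mathbb E_{x,y}(k+k_W)_n$.

For the rows with $x_i=t$, we have $\beta_i=n-N_t(y)$, and $i-1$ runs from $n-N_t(x)$ to $n-N_{t+1}(x)-1$. So $\beta_i-i+1$ runs from $P_t$ down to $V_t+1$. Substitute $k=-z$ and multiply by $(-1)^n$. ∎

**Example 1.** For $x=(3,1,0)$ and $y=(2,2,0)$, the number $k_W$ is $2$ with probability $1/3$ and $1$ otherwise. Here $\frac13F_2+\frac23F_1=z^2(z-1)$. Levels $0$, $1$ and $3$ contribute the roots $0$, $0$ and $1$.

Every Taylor coefficient of the product in Proposition 2 is thus the expectation of a function of $k_W$. This lets an aggregation function detect whether the peaks reach a given height.

## 5 Encoding a key game in symmetric strategies

Fix a key game and numbers $\varepsilon,\delta$ from Proposition 1.

### 5.1 Cells and tests

Player $\mathsf A$ will choose $u\in U$ and a *mask* $\phi\in\{0,1\}$. Her $e$-th *masked key* is the string $0\kappa_e(u)$ with $\phi$ added to every bit modulo $2$. The masked keys of $\mathsf B$ are defined in the same way. Two masked keys agree exactly when both the masks and the keys agree.

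By introducing a variable for each gate, we obtain a CNF formula $\Phi_{\mathsf A}$ of polynomial size whose satisfying assignments correspond bijectively to $U\times\{0,1\}$. It has a variable for each bit of each masked key, and we may assume that every variable occurs in a clause. Define $\Phi_{\mathsf B}$ in the same way, on separate variables.

We create *cells* of two kinds.

- Each occurrence of a literal in a clause of either formula gets a cell holding that literal.
- For each $e$ and each position of the $e$-th masked keys, let $a$ and $a'$ be the corresponding variables of $\Phi_{\mathsf A}$ and $\Phi_{\mathsf B}$. Create two *comparison cells*, one holding $a$ and $\neg a'$, and the other holding $\neg a$ and $a'$.

Number the cells $1,\dots,r$. A player is *active* in a cell if it holds a literal of her formula. A *word* of $\mathsf A$ is a vector $\sigma\in\{-1,0,1\}^r$ that is nonzero exactly where she is active. The value $\sigma_j=1$ asserts that her literal in cell $j$ is true, and $\sigma_j=-1$ asserts that it is false. A word is *consistent* if its assertions agree with a satisfying assignment. Words $\tau$ of $\mathsf B$ are defined in the same way.

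Put $c_j=7j$ and $L=7r+3$. A pair of words defines *displacements*
$$(\Delta_{c_j-2},\dots,\Delta_{c_j+2})=(\sigma_j,\,-2\sigma_j,\,\sigma_j+\tau_j,\,-2\tau_j,\,\tau_j),$$
with $\Delta_t=0$ at all other levels. The displacements sum to zero, and the parity of each is independent of the words.

A *test* is a set of levels. It *fires* if $\Delta_t\le0$ at all its levels. We use three kinds of tests.

1. The *clause test* of a clause consists of the levels $c_j$ of its cells.
2. Suppose that $\mathsf A$ is active in cell $j$. One of the levels $c_j-2,c_j-1$ has $\Delta_t\le0$ exactly when the cell asserts that her *variable* is true. The other has $\Delta_t\le0$ exactly when it asserts that the variable is false. Call them the true level and the false level. For $\mathsf B$, use $c_j+1,c_j+2$. For each variable, arrange the cells holding it or its negation in a cycle. The true level of each cell and the false level of its successor form a *copy test*.
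3. The $e$-th *comparison test* consists of the levels $c_j$ of the comparison cells for $e$.

Clause and copy tests are called the *checks* of the player concerned. The tests are pairwise disjoint and cover all levels that can be displaced. There are at most $5r$ checks.

**Observation 1.** Whether a check fires depends only on its owner's word, and a word is consistent exactly when none of its owner's checks fires. For consistent words, the two comparison cells of a position have displacements $(0,0)$ at their levels $c_j$ if the two bits agree, and $(2,-2)$ or $(-2,2)$ otherwise. So the displacements in a comparison test sum to zero. The test fires exactly when the masked keys agree, and in that case all its displacements vanish.

### 5.2 Code allocations

Set
$$\theta=\frac{\varepsilon}{100r},\qquad \Gamma=\frac{30r}{\theta},\qquad H=15\Gamma L,\qquad \Lambda=24H,\qquad K=\frac{2\Lambda L}{\theta}.$$
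The last four numbers are polynomially bounded integers.

Give each test $S$ a *height* $z_S$. The $i$-th check has height $-5i$, and the $e$-th comparison test has height $-e\Gamma$. Distinct heights differ by at least $5$. For $3\le t\le L$, put $\bar P_t=z_S-1$ if $t$ belongs to a test $S$, and $\bar P_t=0$ otherwise. Also put
$$\bar P_0=0,\qquad \bar P_1=-1,\qquad \bar P_2=1-\sum_{t=3}^L\bar P_t.$$
Then $\sum_t\bar P_t=0$ and $|\bar P_t|\le H$.

Let $R_t=\sum_{s=t}^L(K+\Lambda s)$. We define *reference allocations* $x^0,y^0$, with no entry above $L$, by setting for $1\le t\le L$
$$\bigl(N_t(x^0),N_t(y^0)\bigr)=\begin{cases}(R_t+\bar P_{c_j},\ R_t+\bar P_{c_j}-\bar P_t)&\text{if }t\in\{c_j+1,c_j+2,c_j+3\},\\(R_t+\bar P_t,\ R_t)&\text{otherwise.}\end{cases}$$

The *code* $x^\sigma$ of a word $\sigma$ is obtained from $x^0$ by adding $\sigma_j(1,-2,1)$ to $(N_{c_j-2},N_{c_j-1},N_{c_j})$ for every $j$. The code $y^\tau$ is obtained from $y^0$ by subtracting $\tau_j(1,-2,1)$ from $(N_{c_j},N_{c_j+1},N_{c_j+2})$ for every $j$. Permutations of codes are also called codes.

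In each of these sequences, $N_t$ is within $3H$ of $R_t$. Hence all codes and reference allocations satisfy
$$|n_t-(K+\Lambda t)|\le\Lambda/4\qquad(1\le t\le L).\tag{3}$$
In particular $n_t\ge K$, so the sequences do describe multisets of positive integers. They all have the same total $D=\sum_{t\ge1}N_t$, which is polynomially bounded. We take
$$D_{\mathsf A}=D_{\mathsf B}=D,\qquad n=2D,$$
and fill the remaining battlefields with zeros.

The pair $(x^\sigma,y^\tau)$ has peaks $P_t=\bar P_t+\Delta_t$, which are nonpositive for $t\ge3$. Since $C_t(x)-C_t(y)=\sum_{s>t}P_s$, all words satisfy
$$C_1(x^\sigma)=C_1(y^\tau)+1,\qquad C_t(x^\sigma)\le C_t(y^\tau)\quad(t\ne1).\tag{4}$$

If $\mathsf A$ is active in cell $j$, call $\{c_j-2,c_j-1\}$ a *window* of $\mathsf A$. If $\mathsf B$ is active, call $\{c_j,c_j+1\}$ a window of $\mathsf B$. Summing the changes in $N_t$ gives the following description of codes.

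**Observation 2.** An allocation is a code of a player exactly when its sequence $(C_t)$ differs from that of her reference allocation by $(1,-1)$ or $(-1,1)$ on each of her windows, and agrees with it elsewhere.

### 5.3 Reading the tests

**Proposition 3.** *For each test $S$, one can compute in polynomial time a function $g_S:\{0,\dots,n\}\to\mathbb Q$ such that $\mathbb E_{x^\sigma,y^\tau}\,g_S(k_W)$*

1. *is zero if $S$ does not fire;*
2. *is at least $1$ if $S$ is a check that fires;*
3. *lies in $[1-\varepsilon,1+\varepsilon]$ if $S$ is a comparison test that fires and both words are consistent.*

*Proof.* Let $m_S$ be the number of levels $0\le t\le L$ with $\bar P_t>z_S$. To begin with, let $g_S(k)$ be the coefficient of $(z-z_S)^{m_S}$ in the expansion of $F_k(z)$ around $z_S$. This integer is computable in polynomial time. Its expectation is the corresponding coefficient of the product in Proposition 2.

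The valleys of levels $0,\dots,L$ lie below all heights, since $V_0\le-D$ and $V_t=P_t-n_t(x^\sigma)\le H+2-K$ for $t\ge1$. So level $t$ contributes the root $z_S$ exactly when $P_t\ge z_S$. If $t\notin S$, then $|\bar P_t-z_S|\ge4$ and $|\Delta_t|\le2$, so this happens exactly when $\bar P_t>z_S$. If $t\in S$, it happens exactly when $\Delta_t\ge1$. The multiplicity of the root $z_S$ is therefore
$$m_S+|\{t\in S:\Delta_t\ge1\}|.$$
This proves part 1.

If $S$ fires, the coefficient is $\prod(z_S-h)$, taken over the roots $h\ne z_S$ with multiplicity. It is a nonzero integer. The number of negative factors is $\sum_{t:\bar P_t>z_S}(P_t-z_S)$, whose parity does not depend on the words. After multiplying $g_S$ by a fixed sign, we obtain the expectation $\prod|z_S-h|\ge1$. This proves part 2.

For the $e$-th comparison test, we further divide $g_S$ by the product $\prod|z_S-h|$ over the roots $h\ne z_S$ of the reference pair $(x^0,y^0)$. Suppose that the words are consistent and $S$ fires. By Observation 1, the peaks in $S$ are not displaced. Move the other peaks and the valleys from their reference positions to their actual positions in unit steps. There are at most $16r$ steps. Each inserts or deletes one root $h\ne z_S$, within distance $2$ of the reference position.

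Divide the steps into the following groups.

- *Valleys.* Their displacements sum to zero. By (3), $|z_S-h|$ differs from $K$ by at most $\Lambda L+\Lambda/4+H+14\Gamma+2\le\theta K$.
- *Peaks of the comparison test $e'$*, for each $e'\ne e$. Their displacements sum to zero by Observation 1. Here $|z_S-h|$ differs from $|e-e'|\Gamma$ by at most $3$.
- *Peaks of all checks.* Their displacements sum to zero, because those of all peaks and those of each comparison test do. Here $|z_S-h|$ differs from $e\Gamma$ by at most $25r+3\le\theta\Gamma$.

Each group has equally many insertions and deletions, and its factors lie within relative error $\theta$ of a common number. The normalized expectation is thus a product of at most $8r$ ratios, each between $\frac{1-\theta}{1+\theta}$ and $\frac{1+\theta}{1-\theta}$. It lies between $\exp(-24r\theta)$ and $\exp(24r\theta)$. Since $24r\theta<\varepsilon/4$, part 3 follows. ∎

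## 6 Forcing the players to use codes

Proposition 3 says nothing about allocations that are not codes. We exclude them in two steps, both compatible with monotonicity.

### 6.1 Forbidden outcomes

Define the *envelopes*
$$E_{\mathsf A}(i)=\max_\sigma T_i(x^\sigma),\qquad E_{\mathsf B}(i)=\max_\tau T_i(y^\tau),$$
where the maxima range over all words, consistent or not.

The envelopes are computable in polynomial time. In (1), it suffices to minimize over $0\le t\le L$. On this range, $it+C_t(x^0)$ has second differences at least $K>4$, so at most two levels come within $2$ of its minimum. A word changes each $C_t$ by at most $1$, so only these levels matter for $T_i(x^\sigma)$. We can try all values of the coordinates of $\sigma$ that affect them. The same argument applies to $\mathsf B$.

Define sets of allocations
$$Y=\{y:T_i(y)\le E_{\mathsf B}(i)\text{ for all }i\},\qquad X=\{x:T_i(x)\le E_{\mathsf A}(i)\text{ for all }i\}\setminus Y.$$
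By (1),
$$C_t(x)\le\max_\sigma C_t(x^\sigma)\ \ (x\in X),\qquad C_t(y)\le\max_\tau C_t(y^\tau)\ \ (y\in Y).\tag{5}$$
In particular, these allocations have no entry above $L$. Let $\alpha=N_1(x^0)$.

**Proposition 4.** *All codes of $\mathsf A$ lie in $X$, and all codes of $\mathsf B$ lie in $Y$. Every $x\in X$ has $C_1(x)=C_1(x^0)$ and $N_1(x)=\alpha$.*

*Proof.* Codes satisfy their own envelope bounds, and $x^\sigma\notin Y$ by (4) and (5) at $t=1$.

Let $x\in X$ and fix a word $\tau$. Since $x\notin Y$, some $i$ has $T_i(x)>T_i(y^\tau)$. By (1), some $t$ then has $C_t(x)>C_t(y^\tau)$. By (4) and (5), this forces $t=1$ and $C_1(x)=C_1(y^\tau)+1=C_1(x^0)$. Finally, $N_1=D-C_1$. ∎

Consider the sets of outcomes
$$Z_{\mathsf B}=\{k_W>E_{\mathsf B}(k_L)\},\qquad Z_{\mathsf A}=\{k_L>E_{\mathsf A}(k_W)\}\cup\{k_W=0\}.$$
The envelopes are nondecreasing. So both $[Z_{\mathsf B}]$ and $-[Z_{\mathsf A}]$ are nondecreasing in $k_W$ and nonincreasing in $k_L$.

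**Proposition 5.** *An allocation $y$ lies in $Y$ if and only if no allocation $x$ produces an outcome in $Z_{\mathsf B}$ against it. An allocation $x$ lies in $X$ if and only if no $y\in Y$ produces an outcome in $Z_{\mathsf A}$ against it.*

*Proof.* Since the budgets are equal,
$$k_L\le\sum_j(y_j-x_j)^+=\sum_j(x_j-y_j)^+\le T_{k_W}(x).$$
Likewise $k_W\le T_{k_L}(y)$. Also, $k_W=0$ implies $x=y$, which is impossible for $x\in X$ and $y\in Y$. This proves both "only if" statements.

For an allocation $x$ and $1\le i\le D$, form $x^{[i]}$ as follows. Empty the $i$ battlefields with the largest entries, and put the released resources, one each, on other battlefields that $x$ leaves empty. There are enough of these because $n=2D$. Against $x$, the allocation $x^{[i]}$ wins $T_i(x)$ battlefields and loses at most $i$.

If $y\notin Y$, choose $i$ with $T_i(y)>E_{\mathsf B}(i)$. Necessarily $1\le i<D$, and $x=y^{[i]}$ produces an outcome in $Z_{\mathsf B}$.

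Now let $x\notin X$. If $x\in Y$, take $y=x$. Otherwise, let $i$ be the largest index with $T_i(x)>E_{\mathsf A}(i)$, and take $y=x^{[i]}$. The outcome is in $Z_{\mathsf A}$, and it remains to show that $y\in Y$.

The function $E_{\mathsf A}$ is subadditive, as a maximum of subadditive functions. By (1) and (4), $E_{\mathsf A}\le E_{\mathsf B}+1$. Let $\nu$ be the number of positive entries of $x$ that were not emptied. For $1\le j\le\nu$, the choice of $i$ gives
$$T_j(y)=T_{i+j}(x)-T_i(x)\le E_{\mathsf A}(i+j)-E_{\mathsf A}(i)-1\le E_{\mathsf A}(j)-1\le E_{\mathsf B}(j).$$
All further entries of $y$ are at most $1$. So for $j>\nu$, induction gives
$$T_j(y)\le\min\{D,E_{\mathsf B}(j-1)+1\}\le E_{\mathsf B}(j).$$
The last inequality holds because every allocation satisfies $T_j\ge\min\{D,T_{j-1}+1\}$. ∎

### 6.2 The expected number of wins

Let $Q(x,y)=\sum_{t\ge1}n_t(x)N_t(y)$, which counts the pairs $(i,j)$ with $0<x_i\le y_j$. Put $Q_0=Q(x^0,y^0)$. For $x\in X$, Proposition 4 gives
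$$\mathbb E_{x,y}\,(nk_W-n\alpha+Q_0)=Q_0-Q(x,y).\tag{6}$$
Call a random word *balanced* if its coordinate in every comparison cell has mean zero.

**Proposition 6.** *Let $\tau$ be a balanced random word and $x\in X$. Then $\mathbb E\,Q(x,y^\tau)-Q_0$ is zero if $x$ is a code of $\mathsf A$, and at least $1$ otherwise. Likewise, let $\sigma$ be balanced and $y\in Y$. Then $Q_0-\mathbb E\,Q(x^\sigma,y)$ is zero if $y$ is a code of $\mathsf B$, and at least $1$ otherwise.*

*Proof.* For allocations with no entry above $L$, summation by parts gives
$$Q(x,y)=DN_1(y)+C_1(x)\bigl(N_2(y)-2N_1(y)\bigr)-\sum_{t=2}^{L-1}\bigl(n_t(y)-n_{t-1}(y)\bigr)C_t(x),\tag{7}$$
$$Q(x,y)=Dn_1(x)+\sum_{t=1}^{L-1}\bigl(n_{t+1}(x)-n_t(x)\bigr)C_t(y).\tag{8}$$

On a window of $\mathsf A$ in cell $j$, the differences $n_t(y)-n_{t-1}(y)$ involve only $N_{c_j-3}(y),\dots,N_{c_j}(y)$. For $y^0$ these numbers agree with $(R_t)$, so both differences equal $\Lambda$. On a window of $\mathsf B$, the differences in (8) involve only $N_{c_j}(x),\dots,N_{c_j+3}(x)$. For $x^0$ these numbers agree with $(R_t)$ up to a constant, so both differences again equal $\Lambda$. By Observation 2,
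$$Q(x^\sigma,y^0)=Q(x^0,y^\tau)=Q_0\quad\text{for all words}.$$

It follows that both quantities in the proposition have the form $\sum_t\lambda_td_t$. For the first, use (7) and Proposition 4 to take
$$d_t=C_t(x^0)-C_t(x),\qquad \lambda_t=\mathbb E\bigl(n_t(y^\tau)-n_{t-1}(y^\tau)\bigr),\qquad 2\le t<L.$$
For the second, use (8) to take
$$d_t=C_t(y^0)-C_t(y),\qquad \lambda_t=\mathbb E\bigl(n_{t+1}(x^\sigma)-n_t(x^\sigma)\bigr),\qquad 1\le t<L.$$
In both cases the following hold.

- The $d_t$ are integers and vanish outside the stated range.
- By (5), $d_t\ge-1$ on the player's windows and $d_t\ge0$ elsewhere.
- By (3), $\lambda_t\ge\Lambda/2$.
- On the player's windows, $\lambda_t=\Lambda$. Only the opponent's coordinate in the same cell affects this coefficient. It does so linearly, and its mean is zero.

The rest of the argument is the same for both players, so we give it for $\mathsf A$. Fix a window $\{t,t+1\}$. Put $i=N_{t+1}(x^0)$ and $\psi(s)=is+C_s(x^0)$. Then $\psi(t)=\psi(t+1)$. By convexity and (3), $\psi(s)\ge\psi(t)+K$ for all other $s$.

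Every code lowers one of $C_t,C_{t+1}$ by $1$. Hence $T_i(x)\le E_{\mathsf A}(i)\le\psi(t)-1$. By (1), some $s$ satisfies $\psi(s)-d_s\le\psi(t)-1$. So either some $d_s$ exceeds $K$, or $\max\{d_t,d_{t+1}\}\ge1$.

If any $d_s$ exceeds $K$, then $\sum\lambda_td_t\ge K\Lambda/2-2r\Lambda\ge1$, and $x$ is not a code. Otherwise every window has $d_t+d_{t+1}\ge0$, with equality only for $(1,-1)$ and $(-1,1)$. The sum $\sum\lambda_td_t$ is then either zero or at least $\Lambda/2$. By Observation 2, it is zero exactly for codes. ∎

## 7 Complexity of finding the value

We first show that a penalty with polynomially many bits is enough to exclude strategies.

**Proposition 7.** *Let $G$ be a matrix with at most $J$ columns and entries in $[-F,F]$, and let $0<\eta\le F$. Let $Z$ be a set of entries that some row avoids. Let $v$ be the value of $G$ restricted to the rows that avoid $Z$. If $M\ge4F^2J/\eta$, then*
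$$v\le\operatorname{val}(G-M[Z])\le v+\eta.$$

*Proof.* The row player secures $v$ by using only rows that avoid $Z$. Let the column player choose a uniform column with probability $\eta/(2F)$, and otherwise play optimally for the restricted game. A row that avoids $Z$ earns at most $v+\eta$. Any other row earns at most $F-M\eta/(2FJ)\le-F\le v$. ∎

**Theorem 1.** *Given a conflict $(D_{\mathsf A},D_{\mathsf B},n,f)$, with $f$ presented as a table of binary integers, it is EXP-complete to decide whether its value is positive. Hardness holds under polynomial time many-one reductions even if $D_{\mathsf A}=D_{\mathsf B}=n/2$, the function $f$ is strictly monotone, and the value is promised to be at least $1$ or at most $-1$.*

*Proof.* The payoff matrix has exponential size, so linear programming places the problem in EXP.

For hardness, apply the preceding construction to the key game of Proposition 1. Write $g_e$ for the function of the $e$-th comparison test, and $\|\cdot\|$ for the largest absolute value in a table. Define
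$$
\begin{aligned}
f_1(k)&=\sum_{e=1}^{14}\gamma_eg_e(k),\\
f_2(k)&=f_1(k)+(\|f_1\|+1)\Bigl(\sum_{S\text{ check of }\mathsf B}g_S(k)-\sum_{S\text{ check of }\mathsf A}g_S(k)\Bigr),\\
f_3(k)&=f_2(k)+(\|f_2\|+1)(nk-n\alpha+Q_0).
\end{aligned}
$$
The linear term has slope greater than $2\|f_2\|$, so $f_3$ is strictly increasing. Let $v$ be the value of the game on $X\times Y$ with payoff $f_3(k_W)$.

*On yes-instances, $v\ge0$.* Player $\mathsf A$ draws $u$ from an optimal strategy for $G_{-\varepsilon}$ and draws an independent uniform mask. She plays the code of the resulting consistent word in uniformly random order. Every bit of a masked key is uniform, so her word is balanced. Consider any $y\in Y$.

- If $y$ is not a code, then by (6) and Proposition 6 the linear term contributes at least $\|f_2\|+1$. The expected payoff is at least $1$.
- If $y$ is the code of an inconsistent word, the linear term contributes zero. Some check of $\mathsf B$ fires, and no check of $\mathsf A$ does. By Proposition 3, the expected payoff is at least $1$.
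- If $y$ encodes $u'\in U'$ and a mask, only $f_1$ contributes. The masks agree with probability $1/2$, independently of $u$. By Observation 1 and Proposition 3, the expected payoff is at least $\frac12\mathbb E\,G_{-\varepsilon}(u,u')\ge0$.

*On no-instances, $v\le-\delta/2$.* Player $\mathsf B$ encodes an optimal strategy for $G_\varepsilon$ in the same way. By the same propositions, an allocation $x\in X$ that is not a code, or that encodes an inconsistent word, earns at most $-1$. An allocation that encodes $u\in U$ and a mask earns at most $\frac12\mathbb E\,G_\varepsilon(u,u')\le-\delta/2$.

*Removing the restriction to $X\times Y$.* Put $\eta=\delta/16$. Each player has at most $2^{3D}$ allocations. By Propositions 5 and 7, we can compute a positive integer $M_{\mathsf A}$ with the following property. The game with payoff $f_3(k_W)-M_{\mathsf A}[Z_{\mathsf A}]$, in which $\mathsf A$ is unrestricted and $\mathsf B$ is restricted to $Y$, has value in $[v,v+\eta]$.

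Apply the same propositions to this new payoff, with the roles of the players exchanged. We obtain a positive integer $M_{\mathsf B}$ such that, after adding $M_{\mathsf B}[Z_{\mathsf B}]$, the unrestricted game has value in $[v-\eta,v+\eta]$. Finally, set
$$f(k_W,k_L)=f_3(k_W)-M_{\mathsf A}[Z_{\mathsf A}]+M_{\mathsf B}[Z_{\mathsf B}]-\frac{\eta k_L}{n}+\frac\delta4.$$

This function is strictly monotone. The value of $(D,D,2D,f)$ is within $2\eta=\delta/8$ of $v+\delta/4$. It is therefore at least $\delta/8$ on yes-instances and at most $-\delta/8$ on no-instances. Multiplying the table by $8/\delta$ and by a common denominator gives integer entries and the promised gap.

The number $n$ is polynomially bounded. The functions $g_S$ and the envelopes are computable in polynomial time, and the remaining steps use a constant number of successive rescalings. So the reduction runs in polynomial time. ∎

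**Corollary 1.** *The following hold for the games in Theorem 1, where $N$ is the input length.*

1. *For some $c>0$, no deterministic algorithm computes the value within additive error $1/2$ in time $2^{O(N^c)}$.*
2. *No deterministic polynomial time algorithm outputs a Nash equilibrium as a list of allocations, or of symmetric strategies, with their probabilities.*
3. *Unless EXP = PSPACE, there is no polynomial $p$ such that $\mathsf A$ always has a strategy that guarantees the value minus $1/2$ and is sampled from uniform random bits by a circuit of size $p(N)$.*

*Proof.* Part 1 follows from Theorem 1 and the time hierarchy theorem. For part 2, the clash matrix algorithm of [12] computes the payoff of a listed equilibrium in polynomial time, and this payoff is the value.

For part 3, suppose that $p$ exists. In polynomial space we can enumerate the circuits of size $p(N)$, their random inputs, and the allocations of $\mathsf B$. We can thus decide whether some circuit samples a strategy that guarantees $1/2$. This decides the problem of Theorem 1. ∎

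## 8 Chopstick auctions and the double oracle algorithm

Theorem 1 lets the aggregation function vary with the input. We now turn to the majoritarian and more than opponent functions,
$$f_{\rm cho}=[k_W>n/2]-[k_L>n/2],\qquad f_{\rm mto}=\operatorname{sign}(k_W-k_L).$$
Let $p(m,c)$ be the number of partitions of $m$ into parts of size at most $c$.

**Theorem 2.** *Let $n=2m$, let $c\ge2$ be an integer, and let $D_{\mathsf A}=nc-m$. Take either $f=f_{\rm cho}$ and $D_{\mathsf B}=mc-m$, or $f=f_{\rm mto}$ and $D_{\mathsf B}=mc$. Then the support of every optimal strategy of $\mathsf B$ contains at least $p(m,c)$ allocations, no two of which are permutations of each other. This number is $2^{\Omega(\sqrt n)}$ for $c=\lfloor\sqrt m\rfloor$, and it is superpolynomial in $n$ whenever $c=c(n)\to\infty$.*

*Proof.* Say that $y$ *blocks* $x$ if the payoff is less than $1$.

The $m$ smallest entries of any allocation $x$ of $\mathsf A$ sum to at most $mc-m$. This is clear if they are all below $c$. Otherwise the other $m$ entries sum to at least $mc$, and the bound follows from the budget. So $\mathsf B$ can block $x$ by matching these $m$ entries under $f_{\rm cho}$, or by exceeding each by one under $f_{\rm mto}$. The uniform strategy of $\mathsf B$ therefore shows that the value is less than $1$. Hence the support of every optimal strategy of $\mathsf B$ contains a blocker of every $x$.

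For a partition $\lambda$ of $m$ into parts of size at most $c$, padded with zeros to length $m$, let
$$x^\lambda=(c-\lambda_1,\dots,c-\lambda_m,c,\dots,c).$$
For $j\ge m$, its $j$ smallest entries sum to $jc-m$.

Under $f_{\rm cho}$, a blocker must match or exceed $x^\lambda$ on $m$ battlefields. This uses the whole budget. So the blocker is a permutation of $(c-\lambda_1,\dots,c-\lambda_m,0,\dots,0)$.

Under $f_{\rm mto}$, let $j=n-k_W$ be the number of battlefields on which the blocker matches or exceeds $x^\lambda$. Then $j\ge k_L\ge k_W=2m-j$, so $j\ge m$. The budget constraint gives
$$mc\ge jc-m+k_L\ge mc+(j-m)(c-1).$$
Thus $j=k_L=m$, and the blocker is a permutation of $(c+1-\lambda_1,\dots,c+1-\lambda_m,0,\dots,0)$.

In both cases, the multiset of the blocker's entries determines $\lambda$. This proves the bound $p(m,c)$.

By conjugation, $p(m,c)$ also counts the partitions of $m$ into at most $c$ parts. Hence
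$$p(m,c)\ge\frac1{c!}\binom{m+c-1}{c-1}\ge\frac{m^{c-1}}{(c!)^2}.$$
For $c=\lfloor\sqrt m\rfloor$, the bound $c!\le c^{c+1/2}\exp(1-c)$ gives $p(m,c)\ge\exp(2c-2)/(cm)=2^{\Omega(\sqrt n)}$. The last claim follows because $p(m,c)$ is nondecreasing in $c$ and is $\Omega(m^{c-1})$ for each fixed $c$. ∎

The double oracle algorithm of [12] starts with one symmetric strategy per player and adds at most one per player in each iteration. On these instances it needs at least $p(m,c)-1$ iterations to reach an exact equilibrium. This holds for every initialization and every rule for choosing best responses.

## 9 Conclusions

Symmetrization and the clash matrix make single payoffs of conflicts with identical battlefields easy to compute. We have shown that finding the value is nevertheless EXP-complete when the aggregation function is given as a table, even with equal budgets and a strictly monotone function. For the majoritarian and more than opponent functions, there are budgets at which exact equilibria are too large to list in polynomial time.

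Our penalties use $k_W$ and $k_L$ separately, so we do not know whether hardness persists for functions of $k_W-k_L$ alone. Our results also leave open the complexity of coarse approximation for general tables, and that of computing only the value of the two games in Section 8 for arbitrary budgets.
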